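# Random Static Inputs Compete With the Best Ones: Guaranteed Gramian Bounds at Any Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to replace the inputs of a discrete-time linear time-invariant system by a few fixed linear combinations of them. The system has $n$ states and is controllable within the horizon $t$. Its state matrix is otherwise arbitrary. Suppose that some input matrix with $r$ columns, known or not, reproduces the controllability Gramian within a factor $\kappa\ge2$. Our main result is that $q\ge C(r+\log nt)$ Gaussian combinations, drawn without looking at the system, reproduce it within a factor $C\kappa^{Cr/q}$ with probability at least $0.9$. Here $C$ is an absolute constant. The exponent $r/q$ and an additive $\log n$ are both necessary, up to constants. With $O((r\log\kappa+\log nt)\,\epsilon^{-2}\log^2(2/\epsilon))$ combinations, the Gramian is reproduced within $1\pm\epsilon$. We also give a formula, accurate to a logarithmic factor, for the least number of static inputs that achieves the factor two. Finally, whenever $r$ static inputs achieve a constant factor, some weighted schedule of the original actuators achieves $1\pm\epsilon$ with $O(r/\epsilon^2)$ of them active at every time step.

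## I. Introduction

Large networks are often controllable from very few inputs, but the energy this requires can be enormous. The useful question is how many inputs keep the controllability Gramian close to that of the fully actuated system.

Siami, Olshevsky and Jadbabaie [1] studied this question for time-varying schedules. Using spectral sparsification [2], they showed that a constant number of actuators per step suffices on average when $t\ge n$. They singled out the static problem as much harder, because a static input contributes a matrix of high rank to the Gramian. They also asked when the number of active actuators can be bounded at every step.

For static inputs, sparsification of positive semidefinite sums [3] gives $O(n/\epsilon^2)$ actuators, which saves nothing when $B=I$. Choosing the fewest actuated states is hard to approximate [4]. Clustered eigenvalues force exponentially large energy [5], [6], but these are lower bounds only. Trélat and Zuazua [7] determine the short-horizon rates of rank-constrained designs for a fixed system. For normal operators and infinite horizon, frames of finitely many orbits are characterized in [8]. Per-step schedules that guarantee controllability are constructed in [10]; see [11] for a survey.

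We allow each static input to drive a linear combination of the given actuators, and we compare random combinations with the best possible design. Assume that the system is controllable within the horizon $t$, and that some design with $r$ inputs matches its Gramian within a factor $\kappa\ge 2$. Our contributions are as follows.

- Gaussian combinations achieve the factor $C\kappa^{Cr/q}$ with $q\ge C(r+\log nt)$ inputs (Theorem 1). With more inputs they achieve $1\pm\epsilon$ (Theorem 2).
- The least number of static inputs with factor two is determined, within $O(\log 2nt)$, by the norm of a partial trace of the leverage projection of [1] (Theorem 3).
- A good static design implies a weighted schedule that is sparse at every step (Corollary 3).

The state matrix may be unstable, marginally stable or non-normal. The static upper bounds concern combinations of actuators and cannot hold for subsets: if $A$ is diagonal and $B=I$, no actuator can be dropped.

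The main obstacle is the finite horizon, which destroys the Hardy space structure of stable Gramians. Lemma 2 restores that structure at the price of a factor three in the number of inputs. It combines displacement rank [12] with the coupling argument of commutant lifting [13], and is related to Rochberg's theorem on bounded symbols [14]. The stable case then follows from random halving and the corona theorem.

## II. Preliminaries and Definitions

### A. Mathematical Notations

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $|x|$ for the Euclidean norm, $\|X\|$ for the operator norm and $\|X\|_p$ for the norm of the Schatten class $S_p$. The conjugate exponent of $p$ is $p'$.

Unmarked integrals are over the unit circle, with normalized measure. The Poisson measure of a point $z$ in the unit disk $\mathbb D$ is $\omega_z$. A sequence $(u_k)$ is identified with $u(z)=\sum u_kz^k$, and $\|u\|$ is its $\ell^2$ norm. We write $P_+$ for the projection onto the Hardy space $H^2$, and $\|\cdot\|_\infty$ for the supremum norm on $\mathbb D$.

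A Gaussian matrix has independent real $N(0,1)$ entries. If it has $q$ columns and at most $q$ rows, its norm is at most $3\sqrt q$ except with probability $e^{-q/2}$.

### B. Linear Systems and Controllability

Consider $x(k+1)=Ax(k)+Bu(k)$, with $A\in\mathbb R^{n\times n}$ and $B=[b_1,\dots,b_m]\in\mathbb R^{n\times m}$. For any matrix $B'$ with $n$ rows, put
$$W(B')=\sum_{k=0}^{t-1}A^kB'B'^*A^{*k},\qquad W=W(B).$$
We index inputs by lag, so that the controllability matrix acts as $\mathcal Cu=\sum_{k<t}A^kBu_k$.

**Assumption 1.** Throughout the paper, $W\succ0$.

After a change of coordinates we may take $W=I$. In auxiliary results we also allow $t=\infty$. In that case $A$ and $B$ may be complex, and $A$ is *stable*, meaning that its spectral radius is less than one.

### C. Tools From Analysis and Probability

**Lemma 1 (Known results).**

(a) *Corona theorem* (Carleson, Rosenblum, Tolokonnikov; see [15]). Let $\varphi$ be an analytic row vector with $\rho\le|\varphi|\le1$ on $\mathbb D$. There is an analytic column $\psi$ with $\varphi\psi=1$ and $\|\psi\|_\infty\le C\rho^{-4}$, whatever the length of $\varphi$.

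(b) *Tangential Nevanlinna–Pick theorem* [16]. Let $t=\infty$ and $W(B_1)\preceq s^2W(B_2)$. Then $B_1=\sum_kA^kB_2\Psi_k$ for some $\Psi=\sum_{k\ge0}\Psi_kz^k$ with $\|\Psi\|_\infty\le s$.

(c) *Riesz projection.* For $p\ge2$, $P_+$ has norm at most $Cp$ on $L^2(S_p)$ and on $L^2(S_{p'})$. This is the $L^p(S_p)$ bound of [17], combined with Calderón–Zygmund extrapolation [18, Thm. 5.6.1] and duality.

(d) *Concentration and comparison* [19, Secs. 5.2, 8.6]. A centered function of a Haar matrix in $SO(m)$ that is $L$-Lipschitz for $\|\cdot\|_2$ has subgaussian norm at most $CL/\sqrt m$. A process indexed by $T\ni0$ that vanishes at $0$ and has increments of subgaussian norm at most $L|y-y'|$ has expected absolute supremum at most $CL$ times the Gaussian width of $T$.

(e) *Lelong's bound* [20, §15]. A closed analytic curve in a ball of radius $\rho$ that passes through the center has area at least $\pi\rho^2$.

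## III. The Static Input Design Problem

**Definition 1.** The *distortion* $\operatorname{dist}(B')$ is the ratio of the largest to the smallest eigenvalue of $W^{-1}W(B')$. For $\kappa\ge2$, an *$(r,\kappa)$-design* is a matrix $B'$ with $r$ columns and $\operatorname{dist}(B')\le\kappa$. The least such $r$ is denoted by $r(\kappa)$.

A design can be scaled so that $W/\kappa\preceq W(B')\preceq W$. It then approximates every systemic controllability metric of [1], including the average and the worst-case control energy, within the factor $\kappa$. A design may use any directions in the state space. Our solutions have the restricted form $BG$, where $G$ is an $m\times q$ Gaussian matrix.

We address three questions:

- Can a design with close to $r(\kappa)$ inputs be found efficiently?
- How fast does the distortion fall as inputs are added?
- What does a static design imply about sparse schedules?

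## IV. Lifting a Finite Horizon to a Stable System

The next lemma continues the impulse response beyond the horizon, in a way that in general differs from the true dynamics.

**Lemma 2 (Lifting).** Let $t<\infty$ and $W=I$, and suppose that an $(r,\kappa)$-design exists. Then there are matrices $X_k$, $k\ge0$, with $X_k=A^kB$ for $k<t$ and $\sum_kX_kX_k^*\preceq3\kappa I$, that have the following properties.

(a) There is an $m\times n$ function $\tilde F$ on the circle, of rank at most $3r$ almost everywhere, with $\int\tilde F^*\tilde F\preceq3\kappa I$, whose $k$th Fourier coefficient is $X_k^*$ for all $k\ge0$.

(b) For every $a\ge1$ there are a stable matrix $A_0$ of size at most $9r^2t$, matrices $B_0$ and $B_1$ with $3r$ and $m$ columns, and a matrix $Z$, such that
$$ZA_0^kB_1=a^{-k}X_k\quad(k\ge0),\qquad\|Z\|\le\sqrt{3\kappa}\,a^t,\qquad W_0(B_1)\preceq W_0(B_0)=I.$$
Here $W_0$ is the infinite-horizon Gramian for $A_0$.

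*Proof.* Scale the design so that $I\preceq W(B')\preceq\kappa I$, and pass to coordinates in which $W\preceq W(B')=I$. Returning to the original coordinates costs a factor $\sqrt\kappa$ in norm. It therefore suffices to prove the bounds with $\kappa$ replaced by $1$.

*Step 1: The shift relation.* Let $\mathcal H=(\mathbb C^r)^t$, and let $\sigma$ be the left shift on $\mathcal H$, padded with zero. The map $Jx=(B'^*A^{*k}x)_{k<t}$ is an isometry into $\mathcal H$. For $k<t$ put $f_k=B^*A^{*k}J^*$. Then $\sum_{k<t}|f_kg|^2\le|g|^2$.

Let $\mathcal D$ consist of the vectors $g=Jx+\sigma^*h$ with
$$B'^*x=0,\qquad B'^*A^{*t}x=0,\qquad J^*h=0,\qquad h_{t-1}=0.$$
For these vectors, $J^*\sigma^*h=AJ^*h=0$ and $\sigma\sigma^*h=h$. Hence the two summands are orthogonal, and $\dim\mathcal D\ge(n-2r)+(rt-n-r)$. So $\mathcal D$ has codimension at most $3r$. Moreover, $g_0=0$ and $\sigma g=JA^*x+h$. It follows that
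$$f_k\sigma g=f_{k+1}g\qquad(g\in\mathcal D)\tag{1}$$
for $0\le k\le t-2$.

*Step 2: Extension to $k\ge t$.* Define
$$Q(g)=\sum_{k<t}\Big[\Big(1+\frac{k+1}t\Big)|g_k|^2-\frac{k+1}t|f_kg|^2\Big].$$
Then $0\le Q(g)\le2|g|^2$, so $Q(g)=|Eg|^2$ for an operator $E$ on $\mathcal H$. For $g\in\mathcal D$, relation (1) gives
$$Q(g)-Q(\sigma g)=\frac1t\Big(|g|^2-\sum_{k<t}|f_kg|^2\Big)+|f_{t-1}\sigma g|^2\ge|f_{t-1}\sigma g|^2.$$
Thus $Eg\mapsto(E\sigma g,f_{t-1}\sigma g)$ is a well-defined contraction on $E\mathcal D$. Extend it by zero on the orthogonal complement, and call the result $(\alpha_1,\alpha_2)$. Put $f_{t+j}=\alpha_2\alpha_1^jE$ for $j\ge0$.

Relation (1) now holds for all $k\ge0$. By telescoping, $\sum_{k\ge t}|f_kg|^2\le|Eg|^2$. Hence $\sum_{k\ge0}|f_kg|^2\le3|g|^2$. We set $X_k=(f_kJ)^*$.

*Step 3: Extension to $k<0$.* Let $\Delta=\operatorname{diag}(a^k)_{k<t}$ act on $\mathcal H$, and put
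$$\tilde f_k=\frac{a^{-k}f_k\Delta}{\sqrt3\,a^t}.$$
Since $\sigma\Delta=a\Delta\sigma$, the $\tilde f_k$ satisfy (1) on $\tilde{\mathcal D}=\Delta^{-1}\mathcal D$. The form $|g|^2-\sum_{k\ge0}|\tilde f_kg|^2$ is nonnegative, so we may write it as $|\tilde Eg|^2$. On $\tilde{\mathcal D}$ we have $|\sigma g|=|g|$, and therefore
$$|\tilde E\sigma g|^2=|\tilde Eg|^2+|\tilde f_0g|^2.$$
Extend $\tilde E\sigma g\mapsto(\tilde Eg,\tilde f_0g)$ to a contraction $(\tilde\alpha_1,\tilde\alpha_2)$, and put $\tilde f_{-1-j}=\tilde\alpha_2\tilde\alpha_1^j\tilde E$ for $j\ge 0$. Then (1) holds for $\tilde f_k$ on $\tilde{\mathcal D}$ for all $k\in\mathbb Z$, and the function
$$V(\zeta)=\sum_{k\in\mathbb Z}\tilde f_k\zeta^k$$
satisfies $\int V^*V\preceq I$.

Relation (1) says that $V(\zeta)(I-\zeta\sigma)$ vanishes on $\tilde{\mathcal D}$. Since $\sigma$ is nilpotent, $I-\zeta\sigma$ is invertible, and so $\operatorname{rank}V(\zeta)\le3r$. Taking $a=1$ and $\tilde F=\sqrt3\,VJ$ proves (a).

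*Step 4: Realization.* On the circle, $V^*$ equals the rational function $\sum_k\tilde f_k^*z^{-k}$. It has no poles on the circle, because its coefficients are square summable. It has at most $t+rt$ poles in $\mathbb D$. Choose a Blaschke product $\beta$ of degree at most $t+rt+1$ such that $\beta V^*$ is analytic and vanishes at $0$.

Apply inner–outer factorization to the transpose of $\beta V^*/z$. This gives $\beta V^*=y\chi$, where $y$ and $\chi$ are bounded and analytic, $y(0)=0$, $\chi$ has $\ell\le3r$ rows, and $\chi\chi^*=I$ on the circle.

Since $yy^*=V^*V$, the map $Lh=\int\bar\beta yh$ is a contraction from $H^2(\mathbb C^\ell)$ to $\mathcal H$. It vanishes on $\beta H^2$, and $L(z^k\chi)=\tilde f_k^*$.

Take the quotient $H^2(\mathbb C^\ell)/\beta H^2(\mathbb C^\ell)$ as the state space. Let $A_0$ be multiplication by $z$, and let $B_0e$ and $B_1e$ be the classes of $e$ and $\chi e$. The controllability operator of $B_0$ is the quotient map, and that of $B_1$ is a contraction. Pad $B_0$ with zero columns. Then $Z=\sqrt3\,a^tJ^*\Delta^{-1}L$ proves (b). ∎

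## V. Gaussian Static Inputs

### A. Random Halving

Put $F(z)=\sum_{k<t}z^kB^*A^{*k}W^{-1/2}$, so that $\int F^*F=I$. Define the *spread* of $B$ by
$$D(B)=\max_{U\in\mathbb C^{n\times n},\ \|U\|_2=1}\int\|FU\|_1^2.$$
It measures how many input directions are in use at a typical frequency.

**Lemma 3.** Let $t\le\infty$ and $d\ge\max(1,\log n)$. Suppose that $D(\tilde B)\le d\log^2(e\tilde m/d)$ whenever $\tilde B=BR$ has $\tilde m\ge d$ columns, $R$ is real, and $\frac12W\preceq W(\tilde B)\preceq\frac32W$. If $0<\epsilon\le\frac12$ and $q\ge Cd\epsilon^{-2}\log^2(2/\epsilon)$, then with probability at least $1-10^{-4}$,
$$(1-\epsilon)W\preceq\tfrac1qW(BG)\preceq(1+\epsilon)W.\tag{2}$$

*Proof.* We analyze one halving step for a system with $W=I$ and an even number $m\ge d$ of inputs, and then iterate.

*Step 1: One ellipsoid per frequency.* For $\varrho\succeq0$ of trace one, put $S=F\varrho F^*+m^{-2}I$. Since $\operatorname{tr}S^{1/2}\le\|F\varrho^{1/2}\|_1+1$, we have
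$$\int(\operatorname{tr}S^{1/2})^2\le D_1:=2D(B)+2.$$
Let $\varrho$ maximize the left side, and put $w=S^{1/2}/\operatorname{tr}S^{1/2}$. For a unit vector $x$, the derivative in the direction $xx^*-\varrho$ is nonpositive. This gives
$$\int(Fx)^*w^{-1}Fx\le\int\operatorname{tr}(w^{-1}F\varrho F^*)\le\int\operatorname{tr}(w^{-1}S)\le D_1.$$
Therefore $v=(I+(D_1w)^{-1})^{-1}$ satisfies
$$v\preceq I,\qquad\operatorname{tr}v\le D_1,\qquad\int(Fx)^*v^{-1}Fx\le2.\tag{3}$$

*Step 2: One halving.* Let $O_1$ be the first $m/2$ columns of a Haar matrix in $SO(m)$. Put $\Xi=2O_1O_1^\top-I$, so that $\mathbb E\Xi=0$, $\|\Xi\|=1$, and
$$x^*\big(W(\sqrt2BO_1)-I\big)x=\int(Fx)^*\Xi Fx.$$

Fix $\zeta$. For $|y|,|y'|\le1$, the function $y^*\Xi y-y'^*\Xi y'$ of the Haar matrix is $4|y-y'|$-Lipschitz. The image of the unit ball under $v(\zeta)^{1/2}$ has Gaussian width at most $\sqrt{2D_1}$. Lemma 1(d) therefore bounds the mean of $\|v^{1/2}\Xi v^{1/2}\|$ by $C\sqrt{D_1/m}$. This norm is itself $2$-Lipschitz, so
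$$\|v^{1/2}\Xi v^{1/2}\|\le C\sqrt{(D_1+\log nm)/m}$$
except with probability $1/(nm)$.

At the frequencies where this bound holds, we use (3). The remaining frequencies contribute at most the integral of $\|F\|_2^2$ over them. Its expectation is at most $1/m$, because $\int\|F\|_2^2=n$. Since $\log m\le d+\log(m/d)$, we obtain
$$\mathbb E\,\|W(\sqrt2BO_1)-I\|\le C\sqrt{d/m}\,\log(em/d).\tag{4}$$

*Step 3: Iteration.* Pad $B$ with zero columns to $2^jq$ columns, and halve $j$ times independently. Until the Gramian first differs from $I$ by more than $\epsilon$, the hypothesis applies, and (4) holds up to a factor $3/2$. Summing these bounds and using Markov's inequality, the probability that this ever happens is at most
$$C\epsilon^{-1}\sqrt{d/q}\,\log(eq/d)\le10^{-4}.$$
The final matrix is the padded $B$ times $2^{j/2}$ times a uniformly distributed $2^jq\times q$ isometry. As $j\to\infty$, it converges in distribution to $BG/\sqrt q$. Condition (2) is closed, so the bound passes to the limit. ∎

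### B. Bounding the Spread

For $t=\infty$ and $z\in\mathbb D$, put
$$A_z=(A-zI)(I-\bar zA)^{-1},\qquad B_z=\sqrt{1-|z|^2}\,(I-\bar zA)^{-1}B.$$
The Lyapunov equation gives, for every input matrix $B$,
$$W(B)-A_zW(B)A_z^*=B_zB_z^*.\tag{5}$$
Let $1\ge\sigma_1(z)\ge\dots\ge\sigma_n(z)$ be the singular values of $W^{-1/2}A_zW^{1/2}$, and define
$$\tau(B)=\sup_z\operatorname{tr}(B_z^*W^{-1}B_z)=\sup_z\sum_i(1-\sigma_i(z)^2).$$
Then $1\le\tau(B)\le m$. This quantity is known in the similarity theory of contractions, and part (a) below is close to an argument of Gamal' [9].

**Lemma 4.** Let $t=\infty$.

(a) For every $B'$, $\tau(B')\le\operatorname{dist}(B')\,\tau(B)$.

(b) If an $(r,\kappa)$-design exists, then $\prod_{i\le n-r}\sigma_i(z)^2\ge\kappa^{-r}$ for all $z$. In particular, $\tau(B)\le r+r\log\kappa$.

(c) There is a rational $m\times m$ function $\Theta$, analytic on $\overline{\mathbb D}$ and unitary on the circle, with
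$$I-\Theta(z)\Theta(z)^*=B_z^*W^{-1}B_z.$$
The function $F^*\Theta$ extends analytically from the circle to $\mathbb D$ and vanishes at $0$. In particular, $Fx\perp\Theta H^2$.

(d) For $\rho\le1$, the set $\Theta(\overline{\mathbb D})$ has a $\rho$-net for $\|\cdot\|_2$ with at most $30n/\rho^2$ points.

*Proof.* Take $W=I$. In (a) and (b), scale $P=W(B')$ so that $I\preceq P\preceq\kappa I$, with $\kappa=\operatorname{dist}(B')$ in (a).

(a) Both $P-A_zPA_z^*$ and $I-A_z^*A_z$ are positive semidefinite. Hence
$$\operatorname{tr}P^{-1}(P-A_zPA_z^*)\le\operatorname{tr}P(I-A_z^*A_z)\le\kappa\operatorname{tr}(I-A_z^*A_z).$$

(b) By (5), the largest $n-r$ singular values of $P^{-1/2}A_zP^{1/2}$ equal one. This matrix has the same determinant as $A_z$. Each singular value of $A_z$ is at most $\sqrt\kappa$ times the corresponding singular value of this matrix. The claim follows when $A_z$ is invertible, and otherwise by continuity.

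(c) Complete $[A\ B]$ to a unitary matrix with second block row $[E_1\ E_2]$. Put $\Theta(z)=E_2^*+zF(z)E_1^*$, where $F(z)=B^*(I-zA^*)^{-1}$. The unitarity relations give, for $|\zeta|=1$,
$$I-\Theta(z)\Theta(w)^*=(1-z\bar w)F(z)F(w)^*,\qquad F(\zeta)^*\Theta(\zeta)=\zeta(I-\zeta A^*)^{-1}E_1^*.$$

(d) Differentiating the first identity gives $\zeta\Theta'\Theta^*=FF^*$ on the circle. Thus the boundary curve has length at most $2\pi n$. The image of the disk has area at most $\pi\int\operatorname{tr}(\zeta\Theta'\Theta^*)=\pi n$.

Consider a maximal $\rho$-separated subset of the image. At most $4\pi n/\rho+1$ of its points lie within $\rho/4$ of the boundary curve. By Lemma 1(e), applied to balls of radius $\rho/4$, there are at most $16n/\rho^2$ other points. ∎

**Lemma 5.** Let $d_0=\kappa^2r$ if $t<\infty$ and an $(r,\kappa)$-design exists, and let $d_0=\tau(B)$ if $t=\infty$. If $Cd_0\le d\le m$, then $D(B)\le d\log^2(em/d)$.

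*Proof.* Take $W=I$ and $\|U\|_2=1$. Put $p=4\log(em/d)$ and $1/s=1/2-1/p$. Since $\|X\|_1\le m^{1/p}\|X\|_{p'}$ for matrices with $m$ rows, it suffices to prove
$$\|FU\|_{L^2(S_{p'})}\le Cp\,d_0^{1/s}.\tag{6}$$

Let $t<\infty$. By Lemma 2(a), $\|\tilde FU\|_{L^2(S_{p'})}\le(3r)^{1/s}\sqrt{3\kappa}$. The function $F$ is obtained from $\tilde F$ by keeping the coefficients $0,\dots,t-1$. This operation is a difference of two shifted Riesz projections, so Lemma 1(c) gives (6).

Let $t=\infty$, and let $T$ be a trigonometric polynomial of norm one in $L^2(S_p)$. Put $Y=(P_+T)U^*F^*\Theta$. Then $Y$ is analytic, $Y(0)=0$, and
$$\int\operatorname{tr}((FU)^*T)=\int\operatorname{tr}(\Theta^*Y),\qquad\int\|Y\|_{s'}\le Cp.$$
We have $\int\|\Theta-\Theta(z)\|_2^2\,d\omega_z=m-\|\Theta(z)\|_2^2\le d_0$ and $\|\Theta-\Theta(z)\|\le2$. Therefore
$$\int\|\Theta-\Theta(z)\|_s\,d\omega_z\le2d_0^{1/s}.\tag{7}$$

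We finish with the martingale proof of $H^1$–BMO duality (cf. [21]). Run planar Brownian motion from $0$ until it leaves $\mathbb D$. Let $Y^\#$ be the maximum of $\|Y\|_{s'}$ along the path. For $j\in\mathbb Z$, stop when $\|Y\|_{s'}$ first exceeds $2^j$, or at the exit time if it never does.

The exit value of $Y$ is the sum of the martingale increments between consecutive stopping times. The $j$th increment has norm at most $3\cdot2^j$, has conditional mean zero, and vanishes unless $Y^\#\ge2^j$. When pairing it with $\Theta$, we may therefore subtract the value of $\Theta$ at the $j$th stopping time. By (7),
$$\Big|\int\operatorname{tr}(\Theta^*Y)\Big|\le6d_0^{1/s}\sum_j2^j\Pr(Y^\#\ge2^j)\le12d_0^{1/s}\,\mathbb EY^\#.$$
Finally, $\|Y\|_{s'}^{1/2}$ is subharmonic, so Doob's inequality gives $\mathbb EY^\#\le4\int\|Y\|_{s'}$. This proves (6). ∎

For the matrices $\tilde B$ in Lemma 3, both $\kappa$ and $\tau$ grow by a factor of at most three. Lemmas 3–5 therefore give the following.

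**Corollary 1.** Let $d_0$ be as in Lemma 5, and let $0<\epsilon\le\frac12$. If $q\ge C(d_0+\log n)\epsilon^{-2}\log^2(2/\epsilon)$, then (2) holds with probability at least $1-10^{-4}$.

### C. Stable Systems

We now treat the case in which there are too few inputs for constant distortion.

**Proposition 1.** Let $t=\infty$, suppose that an $(r,\kappa)$-design exists, and put $d=r\log\kappa+\log n$. If $q\ge Cr$, then with probability at least $0.99$,
$$\Gamma^{-1}W\preceq\tfrac1qW(BG)\preceq\Gamma W,\qquad\Gamma=C\gamma e^{Cd/q}.\tag{8}$$
Here $\gamma=1$ if $q\ge C\log n$, and $\gamma=q^2$ otherwise.

*Proof.* Take $W=I$. By Lemma 4(b), $\tau(B)\le3d$. A Gaussian matrix with at most $q$ columns is part of one with $\lceil C(q+d)\rceil$ columns. By Corollary 1, its Gramian is at most $MI$ except with probability $10^{-4}$, where $M=C(q+d)\ge q$. This proves the upper bound.

For the lower bound, put $p=\lfloor q/C_1\rfloor$ for a large constant $C_1$. We may assume $p\ge64r$. Let $\eta\le\frac12$ be a parameter chosen below, and put $\lambda=\eta M/(1-\eta)$.

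*Step 1: A determinant bound.* Let $G_*$ be an $m\times p$ Gaussian matrix, and condition on a value with $S=W(BG_*)\preceq MI$. Apply Lemma 4(c) to the input matrix $[BG_*,\sqrt\lambda B]$, whose Gramian is $\lambda I+S$. Let $\Phi$ be the first $p$ rows of the resulting $\Theta$. By (5),
$$\det\Phi(z)\Phi(z)^*=\frac{\det(\lambda I+A_zSA_z^*)}{\det(\lambda I+S)}=\det\big(I-S(\lambda I+S)^{-1}(I-A_z^*A_z)\big).$$
Since $S(\lambda I+S)^{-1}\preceq(1-\eta)I$, Lemma 4(b) gives
$$\det\Phi(z)\Phi(z)^*\ge\prod_i\big(\eta+(1-\eta)\sigma_i(z)^2\big)\ge(\eta/\kappa)^r.$$

Put $\delta=(\eta/\kappa)^{2r/p}$. All eigenvalues of $\Phi(z)\Phi(z)^*$ are at most one, so at most $p/4$ of them are below $\delta^2$. The real vectors orthogonal to the corresponding eigenvectors form a subspace of dimension at least $p/2$.

*Step 2: A random direction is redundant.* Let $u$ be uniform on the unit sphere of $\mathbb R^p$. Its projection onto a fixed subspace of dimension at least $p/2$ has length at most $s$ with probability at most $(3s)^{p/2}$ [22, Lemma 2.2]. A union bound over the net of Lemma 4(d) gives
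$$\Pr\Big(\inf_z|u^\top\Phi(z)|<\rho\Big)\le30n\rho^{-2}(6\rho/\delta)^{p/2}.$$
For $\rho=c\delta^2n^{-4/p}$, this is at most $10^{-4}$.

Outside this event, put $\hat u=(u,0)$. Lemma 1(a) gives $\psi$ with $\hat u^\top\Theta\psi=1$ and
$$\|\psi\|_\infty^2\le C\rho^{-8}\le\Lambda:=C\eta^{-1/2}e^{32d/p}.$$
Let $f\in H^2$ be orthogonal to $\Theta H^2$, and put $h=\hat u^\top f$. Then
$$0=\langle f,\Theta\psi h\rangle=\|h\|^2+\langle f-\hat uh,\Theta\psi h\rangle,$$
so $\|h\|^2\le\Lambda\|f-\hat uh\|^2$. Applied to the functions $Fx$ of the augmented system, this reads
$$W(BG_*u)\preceq\Lambda\big(\lambda I+W(BG_*(I-uu^\top))\big).$$

By rotation invariance, we have shown the following. For an $m\times(p-1)$ Gaussian matrix $G'$ and an independent Gaussian vector $g$,
$$W(Bg)\preceq\Lambda P,\qquad P:=\lambda I+W(BG'),\tag{9}$$
except with probability $2\cdot10^{-4}$.

*Step 3: Averaging over $g$.* With probability at least $0.997$, the matrix $G'$ is such that (9) fails with conditional probability less than $1/12$. Fix such a $G'$.

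By the Paley–Zygmund inequality, a nonnegative Gaussian quadratic form is at least half its mean with probability at least $1/12$. Under (9), we have $x^*W(Bg)x\le\Lambda x^*Px$ and, by (5), $g^\top B_z^*P^{-1}B_zg\le\Lambda$. Treating each $x$ and each $z$ separately, we conclude that
$$I\preceq2\Lambda P,\qquad\sup_z\operatorname{tr}(B_z^*P^{-1}B_z)\le2\Lambda.\tag{10}$$

*Step 4: Conclusion.* We have $4\lambda\Lambda\le C\eta^{1/2}(q+d)e^{32d/p}$. Choose $\eta=c\gamma^{-1}e^{-Cd/q}$ so that $4\lambda\Lambda\le p\gamma^{-1/2}$. Since $\lambda\ge\eta q$, it suffices to prove $W(BG)\succeq\lambda I/36$. Write $G=[G',G_2]$, where $G_2$ has $q'=q-p+1$ columns.

If $\gamma=q^2$, then $4\lambda\Lambda\le1$, and the first inequality in (10) gives $W(BG')\succeq\lambda I$.

If $\gamma=1$, then $\lambda\le p$. The matrix $[BG',\sqrt\lambda B]$ has Gramian $P$, and by (10) its value of $\tau$ is at most $p+2\lambda\Lambda\le2p$. For $C_1$ large, Corollary 1 applies to it with $q'$ columns and $\epsilon=\frac12$. With a further Gaussian matrix $G_1$ of size $(p-1)\times q'$, we obtain
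$$\tfrac12q'\lambda I\preceq W(BG'G_1+\sqrt\lambda BG_2)\preceq2\|G_1\|^2W(BG')+2\lambda W(BG_2)\preceq18q'\,W(BG),$$
except with probability $2\cdot10^{-4}$. ∎

### D. Arbitrary Systems and Horizons

**Theorem 1.** Let $A$ be arbitrary, $t<\infty$ and $W\succ0$. Suppose that an $(r,\kappa)$-design exists, and put $d=r\log\kappa+\log nt$. If $q\ge Cr$, then with probability at least $0.9$,
$$\Gamma^{-1}W\preceq\tfrac1qW(BG)\preceq\Gamma W,\qquad\Gamma=C\gamma e^{Cd/q}.$$
Here $\gamma=1$ if $q\ge C\log nt$, and $\gamma=q^4$ otherwise. In particular, if $q\ge C(r+\log nt)$, then with probability at least $0.9$,
$$\operatorname{dist}(BG)\le C\kappa^{Cr/q}.$$

*Proof.* We may assume that $W=I$ and $r\le n$. We may also assume that $A$ is invertible: a small perturbation at most doubles $\kappa$, and the conclusion is a closed condition.

Put $K=C_0\kappa(nt)^{1/r}\gamma^{1/2}$ for a large constant $C_0$. Let $X_k$ be given by Lemma 2, and write $\mathcal Xu=\sum_{k\ge0}X_ku_k$. Then $\|\mathcal X\|\le\sqrt K$, and $\mathcal X$ agrees with $\mathcal C$ on inputs of degree less than $t$. Let $G_0$ be an independent $3r\times q$ Gaussian matrix. We work on the event $\|G_0\|\le3\sqrt q$.

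*Step 1: A crude bound.* Use Lemma 2(b) with $a=1$. The matrix $[B_1,B_0]$ has Gramian between $I$ and $2I$, and has $\tau\le6r$ by Lemma 4(a). Corollary 1, applied after adding columns, gives
$$W_0(B_1G+B_0G_0)\preceq C(q+\log nt)I.$$
The same bound, with a larger constant, then holds for $W_0(B_1G)$. Since $\log nt\le q(nt)^{1/r}$, we get
$$|\mathcal XGv|\le\sqrt{qK}\,\|v\|\qquad(v\in H^2).\tag{11}$$

*Step 2: Two multipliers.* Now use Lemma 2(b) with $a^t=K^4$, so that $\|Z\|\le K^{9/2}$. Put $\eta=K^{-8}$ and $\hat B=[B_1,\eta B_0]$. Then $B_0$ is a $(3r,2K^{16})$-design for $(A_0,\hat B)$.

By Proposition 1, the matrix $B_1G+\eta B_0G_0$ satisfies (8) for this system, with the constant
$$\Gamma_0=C\gamma^{1/2}K^{Cr/q}.$$
When $C_0$ and $q/r$ are large, $\Gamma_0\le K^2$ and $\Gamma_0\le C\gamma e^{Cd/q}$.

Write $B_i[u]=\sum_kA_0^kB_iu_k$. Lemma 1(b), applied to the two inequalities in (8), gives analytic functions with $\|\Psi\|_\infty\le\sqrt{\Gamma_0/q}$ and $\|\Omega\|_\infty,\|\Omega_0\|_\infty\le\sqrt{q\Gamma_0}$ such that, for all $u,v\in H^2$,
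$$B_1[u-G\Psi u]=\eta B_0[G_0\Psi u],\qquad B_1[Gv-\Omega v]=\eta B_0[(\Omega_0-G_0)v].\tag{12}$$
With the notation $u_a(z)=u(az)$, we also have $\mathcal Xu=ZB_1[u_a]$ whenever $u_a\in H^2$.

*Step 3: The first half of the horizon.* Let $u$ have degree at most $t/2$, and put $v(z)=\Psi(z/a)u(z)$. Then
$$\|v\|\le\sqrt{\Gamma_0/q}\,\|u\|,\qquad\|v_a\|\le K^2\sqrt{\Gamma_0/q}\,\|u\|.$$
By (12),
$$|\mathcal Xu-\mathcal XGv|\le3K^{9/2}\eta K^2\sqrt{\Gamma_0}\,\|u\|\le3K^{-1/2}\|u\|.$$
The coefficients of $v$ of index at least $t$ have total norm at most $a^{-t}\|v_a\|$. By (11), they contribute at most $K^{-1/2}\|u\|$ to $\mathcal XGv$. After deleting them, we have an input $v$ within the horizon such that
$$|\mathcal Cu-\mathcal CGv|\le4K^{-1/2}\|u\|,\qquad\|v\|\le\sqrt{\Gamma_0/q}\,\|u\|.\tag{13}$$

Conversely, let $v$ have degree at most $t/2$, and put $u(z)=\Omega(z/a)v(z)$. Then $\|u\|\le\sqrt{q\Gamma_0}\|v\|$, and the coefficients of $u$ of index at least $t$ have total norm at most $K^{-2}\sqrt{q\Gamma_0}\|v\|$. By (12), $|\mathcal XGv-\mathcal Xu|\le4K^{-3/2}\sqrt{q\Gamma_0}\|v\|$. Since $\|\mathcal C\|=1$ and $\|\mathcal X\|\le\sqrt K$, we obtain
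$$|\mathcal CGv|\le3\sqrt{q\Gamma_0}\,\|v\|.\tag{14}$$

*Step 4: The whole horizon.* The system $(A^{-1},A^{t-1}B)$ has the same controllability matrix with its blocks reversed. If $B'$ is the given design, then $A^{t-1}B'$ is a design for this system. Thus (13) and (14) also hold for inputs supported in the second half of the horizon. All the events used hold together with probability at least $0.9$.

Splitting an input into two halves, (14) gives $W(BG)\preceq18q\Gamma_0I$. For a unit vector $x$, apply (13) to the two halves of $u=\mathcal C^*x$. This gives $v$ with $\|v\|\le2\sqrt{\Gamma_0/q}$ and $|x-\mathcal CGv|\le8K^{-1/2}\le\frac12$. Hence
$$\tfrac14\le|x^*\mathcal CGv|^2\le\frac{4\Gamma_0}q\,x^*W(BG)x.$$
This proves the theorem with $\Gamma=18\Gamma_0$. ∎

**Theorem 2.** Let $A$ be arbitrary, $t<\infty$ and $W\succ0$, and suppose that an $(r,\kappa)$-design exists. If $0<\epsilon\le\frac12$ and
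$$q\ge C(r\log\kappa+\log nt)\,\epsilon^{-2}\log^2(2/\epsilon),$$
then $(1-\epsilon)W\preceq\frac1qW(BG)\preceq(1+\epsilon)W$ with probability at least $0.99$.

*Proof.* Theorem 1 with $\lceil Cd\rceil$ columns shows that a $(\lceil Cd\rceil,C)$-design exists. Apply Corollary 1 to that design. ∎

> **Algorithm 1: Randomized static design.**
> Input: $A$, $B$, $t$ and $\kappa\ge2$.
> 1. Compute $W$, and set $q=1$.
> 2. Draw an $m\times q$ Gaussian matrix $G$.
> 3. If $\operatorname{dist}(BG)\le\kappa$, return $BG$. Otherwise double $q$ and go to line 2.

**Corollary 2.** With probability at least $0.9$, Algorithm 1 stops with at most $C(r(\kappa)+\log nt)$ inputs, after a polynomial number of arithmetic operations and eigenvalue computations.

*Proof.* If $\kappa$ exceeds a large constant, then $C\kappa^{Cr/q}\le\kappa$ once $q/r$ is large, and Theorem 1 applies. Otherwise use Theorem 2 with $\epsilon=1/3$. ∎

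*Tradeoffs.* Theorem 1 also constrains optimal designs. For $q\ge C(r+\log nt)$, the logarithm of the best distortion with $q$ inputs is at most $Cr/q$ times that with $r$ inputs, plus a constant.

## VI. From Static Designs to Sparse Schedules

The diagonal entries of the projection $\Pi=\mathcal C^\top W^{-1}\mathcal C$ are the leverage scores used in [1]. Taking its partial trace over the actuators gives a $t\times t$ matrix $H$:
$$H_{kl}=\operatorname{tr}\big((A^kB)^\top W^{-1}A^lB\big),\qquad\nu=\|H\|.$$
The mean eigenvalue of $H$ is $n/t$, which governs the average budget in [1]. The next theorem shows that the largest eigenvalue governs static designs. Note that $\nu\ge1$, because an eigenvector of $A^\top$ gives a product vector in the range of $\Pi$.

**Theorem 3.** Let $A$ be arbitrary, $t<\infty$ and $W\succ0$. If an $(r,\kappa)$-design exists, then $\nu\le9\kappa r$ and $\nu\le C(r\log\kappa+\log nt)$. Moreover,
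$$\nu/18\le r(2)\le C\nu\log2nt.$$

*Proof.* Take $W=I$, and let $P(\zeta)$ be the projection onto the range of $\tilde F(\zeta)$ from Lemma 2(a). For $u$ of degree less than $t$, we have $x^*\mathcal Cu=\int(\tilde Fx)^*Pu$. Hence $|\mathcal Cu|^2\le3\kappa\int|Pu|^2$. For a scalar sequence $\varphi$ of length $t$ and norm one, this gives
$$\varphi^*H\varphi=\sum_j|\mathcal C(\varphi e_j)|^2\le3\kappa\int|\varphi|^2\operatorname{tr}P\le9\kappa r.$$
The second bound on $\nu$ follows by applying the first to the design provided by Theorem 2.

It remains to bound $r(2)$ from above. Put $\mathcal C_g=[Bg,\dots,A^{t-1}Bg]$. For independent Gaussian vectors $g_1,\dots,g_q$, let
$$S_1=\sum_l\mathcal C_{g_l}\mathcal C_{g_l}^\top,\qquad S_2=\sum_l\mathcal C_{g_l}^\top\mathcal C_{g_l},\qquad s=\mathbb E\|S_1-qI\|+\mathbb E\|S_2-qH\|.$$
Let $g_l'$ be independent copies. Symmetrizing, and rotating each pair $(g_l,g_l')$ by $45^\circ$, gives
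$$s\le2\,\mathbb E\Big\|\sum_l\mathcal C_{g_l}\mathcal C_{g'_l}^\top\Big\|+2\,\mathbb E\Big\|\sum_l\mathcal C_{g_l}^\top\mathcal C_{g'_l}\Big\|.$$
Given the $g_l$, both sums are matrix Gaussian series whose row and column variances are at most $\nu\|S_1\|+\|S_2\|$. A series of size $N\times N$ with variance $v$ has expected norm at most $\sqrt{2v\log2N}$ [23, Thm. 4.1.1]. Thus $s\le C\sqrt{\nu(q+s)\log2nt}$.

For $q=\lceil C\nu\log2nt\rceil$, this gives $s\le q/3$. Some outcome therefore has distortion at most two. ∎

**Corollary 3.** Let $t<\infty$, $W\succ0$ and $0<\epsilon<1$. There is a weighted schedule of the original actuators, with at most $128\nu/\epsilon^2$ of them active at every time step, whose Gramian lies between $(1-\epsilon)W$ and $(1+\epsilon)W$. In particular, $1152\kappa r/\epsilon^2$ actuators per step suffice whenever an $(r,\kappa)$-design exists.

*Proof.* We use the form of the Kadison–Singer theorem [24] due to Kyng, Luh and Song [25]. For independent, finitely supported scalars $\xi_i$ and vectors $w_i$, some outcome satisfies
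$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)w_iw_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)|w_i|^2w_iw_i^\top\Big\|^{1/2}.$$

Take $W=I$, put $\ell_{kj}=|A^kb_j|^2$, and discard the pairs with $\ell_{kj}=0$. Note that $\sum_j\ell_{kj}=H_{kk}\le\nu$. The vectors
$$w_{kj}=\big(A^kb_j,\ \sqrt{\ell_{kj}/\nu}\,e_k\big)\in\mathbb R^{n+t}$$
satisfy $\sum w_{kj}w_{kj}^\top\preceq2I$ and $|w_{kj}|^2\le2\ell_{kj}$.

Let $\xi_{kj}$ equal $1/p_{kj}$ with probability $p_{kj}=\min(1,64\ell_{kj}/\epsilon^2)$, and zero otherwise. The cited bound is then at most $\epsilon$. Use the resulting $\xi_{kj}$ as squared gains. The upper left block gives the Gramian estimate. The remaining diagonal entries give $\sum_j\xi_{kj}\ell_{kj}\le2\nu$ for every $k$, and each active actuator contributes at least $\epsilon^2/64$ to this sum. ∎

## VII. Examples

Two examples show that the dependence of Theorem 1 on $r\log\kappa$ and on $\log n$ cannot be improved beyond constants.

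**Example 1 (The exponent $r/q$).** Let $n=r\ell$, $t\ge\ell$ and $B=I$. Let $A=\frac12S\otimes I_r$, where $S$ is the $\ell\times\ell$ lower shift. Then $I\preceq W\preceq\frac43I$, and the first $r$ coordinate vectors form an $(r,\kappa)$-design with $\kappa=4^\ell$. Fewer than $r$ inputs cannot control this system.

Let $B'$ be any nonzero matrix with $q$ columns, scaled so that $\lambda_{\max}(W^{-1}W(B'))=1$. Following [5], put $k=\lceil n/q\rceil-1$, and take a unit vector $x$ orthogonal to the columns of $B',\dots,A^{k-1}B'$. Then $x^\top W(B')x\le\frac43\,4^{-k}$, and so
$$\operatorname{dist}(B')\ge\tfrac3{16}\,\kappa^{r/q}.$$

**Example 2 (The logarithm).** This example adapts the usual net argument for linear dimension reduction. Let $A$ be the cyclic shift, with unit Fourier eigenvectors $\phi_j$, $j\in\mathbb Z_n$. Let $t=n$, and put $B=\sum_j\phi_jy_j^\top$, where $y_j=y_{-j}$ are unit vectors in $\mathbb R^{q+1}$. Then $B$ is real, and for every real matrix $R$,
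$$W(BR)=n\sum_j|R^\top y_j|^2\phi_j\phi_j^*.$$
In particular $W=nI$, and the single input $e_1$ has distortion one.

Put $\delta=3(n/2)^{-1/(q+1)}$, and suppose that $\delta\le\frac12$. Choose the $y_j$ to contain a $\delta$-net of the sphere. Every nonzero $R$ with $q$ columns then has $\min_j|R^\top y_j|\le\delta\|R\|$ and $\max_j|R^\top y_j|\ge\|R\|/2$. Hence
$$\operatorname{dist}(BR)\ge n^{2/(q+1)}/72.$$
Constant distortion thus requires $q\ge c\log n$ in the worst case, even if the combinations are chosen with full knowledge of the system.

## VIII. Concluding Remarks

For every linear time-invariant system that is controllable within the horizon, Gaussian combinations match the best static design at any distortion $\kappa\ge2$. The cost is a constant factor and an additive $O(\log nt)$ in the number of inputs. By transposition, the same results hold for sensors and observability Gramians.

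Three questions remain open. The term $\log t$ is unnecessary for bounded $\kappa$ (Corollary 1) and for stable systems at infinite horizon (Proposition 1), and we do not know whether it is ever needed. We also do not know whether $r(2)\le C(\nu+\log n)$ at every finite horizon. Finally, it would be useful to derandomize Algorithm 1.
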